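# Efficient algorithms for linear dynamical systems with heteroskedastic errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with unknown, unequal noise variances is usually studied under the assumption that some subset of the observations has low noise. We show that this assumption can be dropped when the data are one trajectory of a linear dynamical system $x_{t+1}=Ax_t+\sigma_tg_t$ in $\mathbb R^d$, with standard Gaussian $g_t$. Suppose that $\|A\|$, the states and the numbers $\sigma_t^{\pm1}$ are bounded by a known polynomial in the length $n$, and that $n\gtrsim d\log^3n$.

For every fixed, unknown sequence of variances, an efficient estimator matches, up to logarithmic factors, the standard operator norm guarantee for least squares under constant variance. Its error is $\tilde O(\sqrt{d/n})$ in general and $\tilde O(d/n)$ for orthogonal $A$. If the variances may react to the past, as in ARCH models, the rate $\tilde O(\sqrt{d/n})$ survives, but the faster rate at a unit root is provably lost. Our main tool is a truncation algorithm for regression that needs no spread or independence assumption on its bounded covariates.

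## 1 Introduction

Data recorded over time rarely have a constant noise level. Markets pass through calm and turbulent periods, and physical systems suffer occasional large disturbances. This is one of the oldest settings in which *heteroskedasticity* has been studied [Engle, 1982]. Weighted least squares handles it when the variances are known. When they are unknown, the usual remedy is to assume that they vary smoothly or form a stationary process [Xu and Phillips, 2008, Zhu and Ling, 2015].

For independent observations there is now a theory that needs no such model. In the *subset-of-signals* setting, an unknown set of $m$ out of $n$ observations has variance at most 1, and the other variances are arbitrary. The setting was first studied for mean estimation [Liang and Yuan, 2020, Compton and Valiant, 2024]. For regression, Chaudhary et al. [2026] showed that L1 regression and iterative truncation have error $\tilde O(\sqrt{nd}/m)$ in the natural norm. Their L1 result allows adversarial covariates on the noisy observations. Compton and Schramm [2026] obtained the near-optimal dependence on $m$ for i.i.d. sub-Gaussian covariates.

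In this paper we study the corresponding question for a linear dynamical system,
$$x_{t+1}=Ax_t+w_t,\qquad t=1,\dots,n. \tag{1}$$
Each row of (1) is a regression problem whose covariates are produced by the earlier noise. They are dependent and can differ enormously in size, so the results above do not apply. For example, take $d=1$ and $A=0$, with standard deviations $1,\dots,1,n^2,n^3$. Least squares and L1 regression are both dominated by the last observation, and return a value of order $n$.

We show that the dependence can be turned into an advantage. A large disturbance spoils one response, but it also enlarges the covariates that follow. Roughly, step $t$ has signal-to-noise ratio at least $\sigma_{t-1}/\sigma_t$, and the product of these ratios telescopes. A trajectory therefore supplies its own subset of signals. That subset is unknown, and it depends on the direction in parameter space. We give an efficient algorithm that uses it in all directions at once.

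### 1.1 Our Results

**Setup and Notation.** We observe $x_1,\dots,x_{n+1}\in\mathbb R^d$ from (1). Let $\mathcal F_t$ be the history up to and including $x_t$. Given $\mathcal F_t$, the disturbance is $w_t\sim\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ is unknown and $\mathcal F_t$-measurable. When estimating row $i$ of $A$, we call that row $\beta^*$ and put $\sigma_t^2=(\Sigma_t)_{ii}$.

The main case is $\Sigma_t=\sigma_t^2Q$ for a fixed $Q\succeq0$. It includes isotropic noise ($Q=I$). It also includes scalar autoregressions of order $d$, where $A$ is a companion matrix and $Q=e_1e_1^\top$.

**Scale.** We say that the system has *scale* $R\ge2$ if $\|A\|\le R$, every $\sigma_t\ge1/R$, and the event
$$\mathcal E:=\{\|x_t\|\le R\ \text{ and }\ \Sigma_s\preceq R^4\Sigma_t\ \text{ for all } s,t\le n\}$$
has probability at least $1-n^{-2}$. Our algorithms are given $R$, and their error depends only on its logarithm. One can take $R=\mathrm{poly}(n)$ if $\|x_1\|$, $\|Q\|$, $\sigma_t^{\pm1}$ and $\max_{j\le n}\|A^j\|$ are polynomially bounded. In particular, unit roots are allowed.

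Throughout, we write
$$L:=100\ln(nR),\qquad \ell:=\Big\lfloor\frac{n}{dL}\Big\rfloor,\qquad \Gamma(A,Q):=\sum_{j=0}^{\ell-1}A^jQ(A^j)^\top .$$
The Gramian $\Gamma(A,Q)$ is the covariance that the state would accumulate in $\ell$ steps under *constant* variance.

**Variances Fixed in Advance.** Our first result is a bound in which the variances appear only through $L$.

**Theorem 1.1.** *There are absolute constants $C,C'$ such that the following holds. Let $\Sigma_t=\sigma_t^2Q$ for an arbitrary deterministic sequence $\sigma_t$. Suppose that the system has scale $R$ and that $n\ge CdL^3$. Put $\Gamma=\Gamma(A,Q)$.*

*(a) An algorithm using $O(nd^2)$ arithmetic operations returns $\hat\beta$ such that, with probability $1-O(n^{-2})$,*
$$\|\hat\beta-\beta^*\|_\Gamma\le C'\sqrt{dL/n}.$$

*(b) If $Q=I$, an algorithm using $O(nd^3)$ operations returns $\hat A$ such that, with probability $1-O(n^{-2})$,*
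$$\|(\hat A-A)\Gamma^{1/2}\|\le C'L\sqrt{d/n}.$$

When $R=\mathrm{poly}(n)$, part (b) gives $\|\hat A-A\|=\tilde O\big(\sqrt{d/(n\lambda_{\min}(\Gamma))}\big)$. Up to logarithms, this is the bound that Simchowitz et al. [2018] proved for least squares under constant variance. It is always at most $\tilde O(\sqrt{d/n})$, and it is $\tilde O(d/n)$ for orthogonal $A$. Theorem 4.1 extends part (a) to general covariances $\Sigma_t$.

**Remark.** For every list of variances there is an ordering under which error $\Omega(\sqrt{d/n})$ is unavoidable (Proposition D.1). So for isotropic systems of polynomial scale, the minimax rate in the subset-of-signals model is $\tilde\Theta(\sqrt{d/n})$ for *every* $m$.

**Variances That React to the Past.** In ARCH models $\sigma_t$ is a function of the history. We allow any such function. This changes the answer, and the change is governed by the constant
$$\theta_*:=\inf_{\tau>0}\exp\big(\mathbb E\ln|1+\tau g|\big),\qquad g\sim\mathcal N(0,1).$$
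It lies in $(0,1)$, and is numerically about $0.78$.

**Theorem 1.2.** *In Theorem 1.1, let $\sigma_t$ be any $\mathcal F_t$-measurable sequence, and keep the other assumptions. For every $\theta\in(0,\theta_*)$, the same algorithms satisfy (a) and (b) with the discounted Gramian $\Gamma=\Gamma(\theta A,Q)$, where $C'$ now depends on $\theta$. For $\theta>\theta_*$ no estimator has this guarantee, even when $d=1$ and $R=\mathrm{poly}(n)$.*

Since $\Gamma(\theta A,I)\succeq I$, the rate $\tilde O(\sqrt{d/n})$ for isotropic noise survives any feedback of polynomial scale. The rate $\tilde O(1/n)$ at a scalar unit root does not. Feedback can slow it to $n^{-1/2}$ (Proposition D.2).

**Regression with Dependent Covariates.** Both theorems rest on a result about regression. It measures the error on each observation against that observation's own noise level:
$$\mathrm{Err}(\Delta):=\sum_{t=1}^n\min\Big(1,\frac{|\langle x_t,\Delta\rangle|}{\sigma_t}\Big).$$

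**Theorem 1.3.** *Let $y_t=\langle x_t,\beta^*\rangle+\epsilon_t$, where $x_t$ and $\sigma_t$ are arbitrary functions of the past and $\epsilon_t\sim\mathcal N(0,\sigma_t^2)$ given the past. Suppose that $\|\beta^*\|\le R$, $\|x_t\|\le R$, $\sigma_t\ge1/R$ and $n\ge dL^3$. An algorithm using $O(nd^2)$ operations returns $\hat\beta$ with $\mathrm{Err}(\hat\beta-\beta^*)\le200\sqrt{ndL}$, with probability at least $1-2n^{-3}$.*

To compare with Chaudhary et al. [2026], suppose that for every unit vector $v$, at least $m/8$ indices have $\sigma_t\le1$ and $|\langle x_t,v\rangle|\ge c/\sqrt d$. Their well-spread assumption gives this with high probability. For $m\gtrsim\sqrt{ndL}$, Theorem 1.3 then yields $\|\hat\beta-\beta^*\|=O(d\sqrt{nL}/m)$. This is their rate, with $L$ in place of $\log n$.

## 2 Notation and Organization

We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_M=\sqrt{v^\top Mv}$ for $M\succeq0$. The point of $[a,b]$ nearest to $x$ is $\phi(x;[a,b])$. Conditional expectation given $\mathcal F_t$ is $\mathbb E_t$. We set $\eta:=\sqrt{dL/n}$. When $n\ge dL^3$,
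$$n\eta=\sqrt{ndL},\qquad n\eta^2=dL,\qquad \eta\le1/L\le1/100.$$

**Concentration.** Let $Z_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable. Each of the inequalities
$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2dL,\qquad \sum_tZ_t\le2\sum_t\mathbb E_tZ_t+2dL \tag{2}$$
fails with probability at most $e^{-dL}$. This follows from Markov's inequality and the bounds $\mathbb E_te^{-Z_t}\le e^{-\mathbb E_tZ_t/2}$ and $\mathbb E_te^{Z_t}\le e^{2\mathbb E_tZ_t}$.

**A grid.** Let $\mathcal G=(nR)^{-3}\mathbb Z^d\cap[-2nR,2nR]^d$, so that $|\mathcal G|\le e^{dL/2}$. Every $\Delta$ with $\|\Delta\|\le nR$ is a convex combination of points of $\mathcal G$ that lie within distance $n^{-2}R^{-3}$ of it. We call these points its *corners*.

**Geometric means.** For nonnegative numbers, $\mathrm{GM}_T(a_t)=(\prod_{t\in T}a_t)^{1/|T|}$. By the AM–GM inequality,
$$\mathrm{GM}_T(a_t+b_t)\ge\mathrm{GM}_T(a_t)+\mathrm{GM}_T(b_t). \tag{3}$$
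Suppose that $a_s\le R^4a_t$ for all $s,t\in[n]$, and that $T\subset[n]$ omits $\ell$ indices. Since $R^{4\ell/n}\le e$,
$$e^{-1}\,\mathrm{GM}_{[n]}(a_t)\le\mathrm{GM}_T(a_t)\le e\,\mathrm{GM}_{[n]}(a_t). \tag{4}$$

**Organization.** Section 3 proves Theorem 1.3. Section 4 proves the bounds for a single row. The appendices contain further related work (A), a lemma on Gaussian moments (B), the operator norm bounds (C) and the lower bounds (D).

## 3 The Sequential Truncation Estimator

In this section $y_t=\langle x_t,\beta^*\rangle+\epsilon_t$, where $x_t$ is $\mathcal F_t$-measurable and $\epsilon_t$ is $\mathcal F_{t+1}$-measurable. The noise need not be Gaussian. We assume that, given $\mathcal F_t$, it has a symmetric unimodal density bounded by $R/2$. The function
$$F_t(a):=\Pr[\,|\epsilon_t|\le a\mid\mathcal F_t\,]$$
is then concave on $[0,\infty)$, and $F_t(a)\le Ra$.

**The Algorithm.** Like the iterative truncation algorithm of Chaudhary et al. [2026], ours truncates residuals and runs least squares on the corrected responses. Here each observation gets its own truncation width, computed from the past. The width is our current uncertainty about $\langle x_t,\beta^*\rangle$, which we record in a matrix $V_t$. A residual that escapes truncation suggests that the step was informative, so we reduce the uncertainty along $x_t$. Otherwise we increase it slightly.

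> **Algorithm 1: Sequential Truncation**
>
> **Input:** pairs $(x_t,y_t)_{t\le n}$ and the bound $R$.
>
> Set $b_1=0$ and $V_1=R^{-2}I$. For $t=1,\dots,n$:
>
> 1. Compute the width $\rho_t=\big(x_t^\top V_t^{-1}x_t+(nR)^{-2}\big)^{1/2}$ and the residual $r_t=y_t-\langle x_t,b_t\rangle$.
> 2. Set $\tilde r_t=\phi(r_t;[-\rho_t,\rho_t])$, $\ \kappa_t=\mathbf 1[|r_t|\le\rho_t]$ and $\tilde y_t=\langle x_t,b_t\rangle+\tilde r_t$.
> 3. Set $V_{t+1}=V_t+(\eta\kappa_t-\eta^2)\,x_tx_t^\top/\rho_t^2$.
> 4. Set $b_{t+1}=b_t+2\eta\,\tilde r_t\,V_{t+1}^{-1}x_t/\rho_t^2$.
>
> **Output:** the minimizer $\hat\beta$ of
> $$H(\beta)=\frac{\|\beta\|^2}{R^2}+\sum_t(\kappa_t+\eta)\frac{(\tilde y_t-\langle x_t,\beta\rangle)^2}{\rho_t^2}.$$

Put $h_t=x_t^\top V_t^{-1}x_t/\rho_t^2\le1$. Then $x_tx_t^\top/\rho_t^2\preceq V_t$, so $V_{t+1}\succeq(1-\eta^2)V_t\succ0$. With rank-one updates of the inverse, the algorithm takes $O(nd^2)$ operations.

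**Theorem 3.1.** *In the model of this section, let $\|\beta^*\|\le R$, $\|x_t\|\le R$ and $n\ge dL^3$. With probability at least $1-2n^{-3}$, we have $\|\hat\beta-\beta^*\|\le nR$ and*
$$\sum_tF_t\big(|\langle x_t,\hat\beta-\beta^*\rangle|\big)\le125\,n\eta,\qquad \sum_tF_t\big(|\langle x_t,b_t-\beta^*\rangle|\big)\le42\,n\eta .$$

For Gaussian noise $F_t(a)\ge\frac23\min(1,a/\sigma_t)$, so Theorem 1.3 follows.

**Analysis Outline.** Define
$$u_t=\frac{\langle x_t,\beta^*-b_t\rangle}{\rho_t},\qquad \psi_t=\frac{\tilde r_t}{\rho_t},\qquad f_t=\mathbb E_t\psi_t,\qquad p_t=\mathbb E_t\kappa_t .$$
A step can make progress in two ways. It can move $b_t$ towards $\beta^*$, which is measured by $u_tf_t$. It can also increase $\det V_t$, which is measured by $p_t$. Lemma 3.2 bounds the loss at a step in terms of these two quantities. Lemmas 3.3 and 3.4 bound their totals. The final least squares fit turns the running predictions into a single vector.

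**Lemma 3.2.** *For every $t$, we have $u_t^2p_t\le u_tf_t$ and $p_t\le R\rho_t$. Moreover, for all $a\ge0$,*
$$F_t\big((1+|u_t|)\rho_t\big)\le2(p_t+u_tf_t),\qquad F_t(a\rho_t)\le2(p_t+u_tf_t)+ap_t .$$

*Proof.* Let $G(a)=F_t(a\rho_t)$, extended to an odd function. By symmetry we may take $u=u_t\ge0$. We have $\mathbb E_t\,\mathrm{sign}(a+\epsilon_t/\rho_t)=G(a)$ and $\phi(x;[-1,1])=\frac12\int_{-1}^1\mathrm{sign}(x+s)\,ds$. Hence $f_t=f(u)$ and $p_t=f'(u)$, where
$$f(u)=\frac12\int_{u-1}^{u+1}G(a)\,da,\qquad f'(u)=\frac{G(u+1)-G(u-1)}2 .$$
The function $G'$ is even and nonincreasing on $[0,\infty)$, so $f'$ is nonincreasing there. As $f(0)=0$, we get $f(u)\ge uf'(u)$. We also get $p_t\le f'(0)=G(1)\le R\rho_t$.

If $u\le1$, then $G(u-1)\le0$, so $G(u+1)\le2p_t$. If $u\ge1$, concavity gives $f(u)\ge G(u+1)/2$, so $G(u+1)\le2uf_t$. This proves the third claim.

Finally, $p_t$ is the average of $G'$ over $[u-1,u+1]$. So $G'\le p_t$ to the right of $u+1$, and $G(a)\le G(u+1)+ap_t$. □

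**Lemma 3.3.** *With probability at least $1-n^{-3}$,*
$$\sum_t\big[(\kappa_t+\eta)u_t^2+u_tf_t\big]\le14\,n\eta .$$

*Proof.* Let $\Phi_t=\|\beta^*-b_t\|_{V_t}^2$. Then $\Phi_1\le1$, and $u_t^2\le\Phi_t$ by Cauchy–Schwarz. Expanding steps 3 and 4 of the algorithm gives
$$\Phi_{t+1}=\Phi_t+(\eta\kappa_t-\eta^2)u_t^2-4\eta\psi_tu_t+4\eta^2\psi_t^2\,\frac{x_t^\top V_{t+1}^{-1}x_t}{\rho_t^2}.$$
The last term is at most $4\eta^2/(1-\eta^2)\le5\eta^2$. Define
$$Y_t=\Phi_t+\sum_{s<t}\Big(\eta\kappa_su_s^2+\tfrac12\eta^2u_s^2+\tfrac12\eta u_sf_s\Big).$$
All summands are nonnegative, and
$$Y_{t+1}-Y_t\le\big(2\eta\kappa_tu_t^2-4\eta\psi_tu_t\big)+\tfrac12\eta u_tf_t-\tfrac12\eta^2u_t^2+5\eta^2. \tag{5}$$

Let $\lambda=1/(32d)$, and suppose that $Y_t\le7dL$. Then $4\lambda\eta u_t^2\le\eta L\le1$. Using $e^a\le1+\frac74a$ on $[0,1]$ and Lemma 3.2,
$$\mathbb E_t\exp(4\lambda\eta\kappa_tu_t^2)\le\exp(7\lambda\eta u_t^2p_t)\le\exp(7\lambda\eta u_tf_t).$$
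Since $|\psi_t|\le1$ and $32\lambda\le1$, Hoeffding's lemma gives
$$\mathbb E_t\exp(-8\lambda\eta\psi_tu_t)\le\exp(-8\lambda\eta u_tf_t+\lambda\eta^2u_t^2).$$
Combine the two bounds by Cauchy–Schwarz. The terms involving $u_t$ cancel against those in (5), leaving $\mathbb E_te^{\lambda(Y_{t+1}-Y_t)}\le e^{5\lambda\eta^2}$.

Therefore $\exp\big(\lambda Y_t-5\lambda\eta^2(t-1)\big)$, stopped when $Y_t$ first exceeds $7dL$, is a supermartingale. It starts at a value at most $e^\lambda$. If it is stopped by time $n+1$, it ends above $e^{2\lambda dL}$. This happens with probability at most $e^{-\lambda dL}=e^{-L/32}\le n^{-3}$. Otherwise $Y_{n+1}\le7n\eta^2$, and multiplying by $2/\eta$ gives the claim. □

**Lemma 3.4.** *With probability at least $1-2e^{-dL}$, we have $\sum_tp_t\le7n\eta$ and $\sum_t\kappa_t\le15n\eta$.*

*Proof.* Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\ln\frac{\det V_{t+1}}{\det V_t}=\ln\big(1+(\eta\kappa_t-\eta^2)h_t\big)\ge\eta\kappa_th_t-2\eta^2 .$$
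We have $\|x_t\|/\rho_t\le nR^2$, so $V_{n+1}\preceq(1+n^3R^6)V_1\preceq e^LV_1$. Summing over $t$ gives $\sum_t\kappa_th_t\le3n\eta$.

Next, $1-h_t=(nR\rho_t)^{-2}\le(nR\rho_t)^{-1}$, so $p_t(1-h_t)\le1/n$ by Lemma 3.2. The first inequality of (2), with $Z_t=\kappa_th_t$, now gives
$$\sum_tp_t\le1+6n\eta+2dL\le7n\eta .$$
The second, with $Z_t=\kappa_t$, gives $\sum_t\kappa_t\le15n\eta$. □

*Proof of Theorem 3.1.* Assume the conclusions of Lemmas 3.3 and 3.4. Then $2\sum_t(p_t+u_tf_t)\le42n\eta$, and Lemma 3.2 gives the bound for $b_t$.

Since $(\tilde y_t-\langle x_t,\beta^*\rangle)/\rho_t=\psi_t-u_t$,
$$H(\beta^*)\le1+2\sum_t(\kappa_t+\eta)(1+u_t^2)\le61n\eta .$$
Write $\Delta=\hat\beta-\beta^*$ and $z_t=\langle x_t,\Delta\rangle/\rho_t$. The function $H$ is a nonnegative quadratic minimized at $\hat\beta$, so
$$\frac{\|\Delta\|^2}{R^2}+\sum_t(\kappa_t+\eta)z_t^2=H(\beta^*)-H(\hat\beta)\le61n\eta .$$
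It follows that $\|\Delta\|\le nR$, that $\eta^2\sum_tz_t^2\le n\eta$, and that
$$\sum_t\kappa_t|z_t|\le\tfrac12\sum_t\kappa_t(1+z_t^2)\le38n\eta .$$

For each fixed $\Delta'\in\mathcal G$, apply the first inequality of (2) to $Z_t=\kappa_t\min(\eta|\langle x_t,\Delta'\rangle|/\rho_t,1)$. With probability at least $1-e^{-dL/2}$ it holds for all of them. Replacing $\Delta$ by a corner changes each $z_t$ by at most $1/n$. Therefore
$$\sum_tp_t\min(|z_t|,1/\eta)\le2\sum_t\kappa_t|z_t|+2n\eta+3\le79n\eta .$$
Use Lemma 3.2 when $|z_t|\le1/\eta$, and $F_t\le1\le\eta^2z_t^2$ otherwise. This gives
$$\sum_tF_t(|z_t|\rho_t)\le(42+79+1)\,n\eta .$$
The failure probabilities sum to at most $2n^{-3}$. □

## 4 Geometric Means and Self-Excitation

We now run Algorithm 1 on row $i$ of the system (1), taking $y_t$ to be the $i$th coordinate of $x_{t+1}$. The next theorem contains part (a) of Theorems 1.1 and 1.2.

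**Theorem 4.1.** *Suppose that the system has scale $R$ and that $n\ge CdL^3$. Assume one of the following.*

1. *The $\Sigma_t$ are deterministic, and $\Gamma=\Gamma(A,Q)$ for a matrix $Q\succeq0$ such that $v^\top Qv\le\mathrm{GM}_{[n]}(v^\top\Sigma_tv/\sigma_t^2)$ for all $v$.*
2. *$\Sigma_t=\sigma_t^2Q$ with $\sigma_t$ being $\mathcal F_t$-measurable, and $\Gamma=\Gamma(\theta A,Q)$ with $0<\theta<\theta_*$.*

*Then $\|\hat\beta-\beta^*\|_\Gamma\le C'\sqrt{dL/n}$ with probability $1-O(n^{-2})$. The constants are absolute, except that $C'$ depends on $\theta$ in case 2.*

**Remarks.** Case 1 allows each coordinate its own sequence of variances. Let $\Sigma_t$ be diagonal, and let $\bar\sigma_k^2$ be the geometric mean over time of its $k$th entry. By (3), we may take $Q=\mathrm{diag}(\bar\sigma_k^2)/\bar\sigma_i^2$. The guarantee is then the one we would get if each variance were replaced by its geometric mean. The algorithm does not need to know $Q$ or which case holds.

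**Proof Overview.** Theorem 3.1 shows that $\mathrm{Err}(\hat\beta-\beta^*)$ is small. We must show that $\mathrm{Err}(\Delta)$ is large whenever $\|\Delta\|_\Gamma$ is large. Any individual ratio $|\langle x_t,\Delta\rangle|/\sigma_t$ may be tiny. In the geometric mean of these ratios, however, the variances in the numerator and the denominator cancel. Lemma 4.2 reduces the theorem to a bound on this geometric mean for a fixed $\Delta$. Lemmas 4.3 and 4.4 supply the probability estimates.

Let $T=\{\ell+1,\dots,n\}$, so that $|T|\ge n/2$.

**Lemma 4.2.** *Let the system have scale $R$, and let $n\ge CdL^3$ with $C$ large enough. Fix $\Gamma\succeq0$ and $c_0>0$. Suppose that every fixed $\Delta$ satisfies*
$$\Pr\Big[\mathcal E\ \text{ and }\ \mathrm{GM}_T\big(|\langle x_t,\Delta\rangle|/\sigma_t\big)<c_0\|\Delta\|_\Gamma\Big]\le e^{-dL}. \tag{6}$$
*Then with probability at least $1-2n^{-2}$, every $\Delta$ with $\|\Delta\|\le nR$ and $\mathrm{Err}(\Delta)\le700n\eta$ has $\|\Delta\|_\Gamma=O(\eta/c_0)$.*

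*Proof.* We first show that numbers $a_t\in[0,e^L]$ with $\mathrm{GM}_T(a_t)\ge\nu$ satisfy
$$\frac1{|T|}\sum_{t\in T}\min(1,a_t)\ge\varepsilon:=\frac{\min(\nu,1/L)}e. \tag{7}$$
We may assume $\nu>0$. If $a\le1$, then $\ln(a/\varepsilon)\le a/\varepsilon$. If $1<a\le e^L$, then $\ln(a/\varepsilon)\le L+\ln(1/\varepsilon)\le2/(e\varepsilon)$. In both cases $\ln(a/\varepsilon)\le\min(1,a)/\varepsilon$. The average of $\ln(a_t/\varepsilon)$ is at least $\ln(\nu/\varepsilon)\ge1$, which proves (7).

With probability at least $1-n^{-2}-e^{-dL/2}$, the event $\mathcal E$ holds and the event in (6) occurs for no point of $\mathcal G$. Take $\Delta$ as in the statement. By convexity it has a corner $\Delta'$ with $\|\Delta'\|_\Gamma\ge\|\Delta\|_\Gamma$.

Since $\|x_t\|/\sigma_t\le R^2$, we have $\mathrm{Err}(\Delta')\le\mathrm{Err}(\Delta)+1$ and $|\langle x_t,\Delta'\rangle|/\sigma_t\le e^L$. By (7),
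$$\frac n{2e}\min\big(c_0\|\Delta\|_\Gamma,\,1/L\big)\le701\,n\eta .$$
We have $\eta L\le C^{-1/2}$, so for large $C$ the minimum cannot equal $1/L$. The claim follows. □

**Lemma 4.3.** *Let $s>0$. For $t\in T$, let $Z_t\ge0$ be $\mathcal F_t$-measurable with $\mathbb E_{t-\ell}Z_t^s\le2$. Then $\mathrm{GM}_T(Z_t)\le(2e^2)^{1/s}$ with probability at least $1-e^{-dL}$.*

*Proof.* Split $T$ into residue classes modulo $\ell$. By successive conditioning, $\mathbb E\prod_{t\in T'}Z_t^s\le2^{|T'|}$ for each class $T'$. Hölder's inequality then gives $\mathbb E\prod_{t\in T}Z_t^{s/\ell}\le2^{|T|/\ell}$. By Markov's inequality, the claim fails with probability at most $e^{-2|T|/\ell}\le e^{-n/\ell}\le e^{-dL}$. □

The next lemma is proved in Appendix B.

**Lemma 4.4.** *Let $g\sim\mathcal N(0,1)$.*

1. *For $a\in\mathbb R$, $\tau>0$ and $0<s\le\frac12$, we have $\mathbb E|a+\tau g|^{-s}\le(4/\tau)^s\le2\tau^{-s}$.*
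2. *We have $0<\theta_*<1$. For each $\theta\in(0,\theta_*)$ there is $s\in(0,\frac12]$ such that $\mathbb E|a+\tau g|^{-s}\le(\theta|a|)^{-s}$ for all $a\ne0$ and $\tau\ge0$.*

*Proof of Theorem 4.1.* Apply Theorem 3.1 to the regression in which every covariate of norm above $R$ is replaced by $0$ and the noise is unchanged. On $\mathcal E$, this is the actual input. So with probability $1-O(n^{-2})$, we have $\|\hat\beta-\beta^*\|\le nR$ and $\mathrm{Err}(\hat\beta-\beta^*)\le200n\eta$.

By Lemma 4.2 it remains to verify (6). Fix $\Delta$ with $\|\Delta\|_\Gamma>0$, and put $v_j=(A^j)^\top\Delta$.

*Case 1.* For $t\in T$,
$$x_t=A^\ell x_{t-\ell}+\sum_{j<\ell}A^jw_{t-1-j}.$$
So given $\mathcal F_{t-\ell}$, the variable $\langle x_t,\Delta\rangle$ is Gaussian with the deterministic variance
$$\omega_t^2=\sum_{j<\ell}v_j^\top\Sigma_{t-1-j}v_j .$$
Let $\bar\sigma^2=\mathrm{GM}_{[n]}(\sigma_t^2)$. By (3), (4) and the assumption on $Q$,
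$$\mathrm{GM}_T(\omega_t^2)\ge\sum_{j<\ell}\mathrm{GM}_T(v_j^\top\Sigma_{t-1-j}v_j)\ge\frac{\bar\sigma^2}e\sum_{j<\ell}v_j^\top Qv_j=\frac{\bar\sigma^2}e\|\Delta\|_\Gamma^2 .$$
Also $\mathrm{GM}_T(\sigma_t^2)\le e\bar\sigma^2$ by (4). Hence $\mathrm{GM}_T(\omega_t/\sigma_t)\ge\|\Delta\|_\Gamma/e$.

By Lemma 4.4(1), the variables $Z_t=\omega_t/|\langle x_t,\Delta\rangle|$ satisfy the hypothesis of Lemma 4.3 with $s=\frac12$. This gives (6) with $c_0=1/(4e^5)$.

*Case 2.* Choose $\theta_1\in(\theta,\theta_*)$, and let $s$ be given by Lemma 4.4(2) for $\theta_1$. Let $j<\ell$ maximize $\theta_1^j\|v_j\|_Q$, and call the maximum $\nu$. Summing a geometric series gives
$$\|\Delta\|_\Gamma^2\le\frac{\nu^2}{1-\theta^2/\theta_1^2}.$$

For $t\in T$, consider $M_k=\langle A^{t-k}x_k,\Delta\rangle$ for $t-1-j\le k\le t$. This sequence ends at $M_t=\langle x_t,\Delta\rangle$. Given $\mathcal F_k$, the increment $M_{k+1}-M_k$ is a centered Gaussian with standard deviation $\sigma_k\|v_{t-1-k}\|_Q$. Apply Lemma 4.4(2) to each of the last $j$ increments, and Lemma 4.4(1) to the first one. We obtain
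$$\mathbb E_{t-1-j}|\langle x_t,\Delta\rangle|^{-s}\le2(\nu\,\sigma_{t-1-j})^{-s}.$$
So Lemma 4.3 applies to $Z_t=\nu\sigma_{t-1-j}/|\langle x_t,\Delta\rangle|$. On $\mathcal E$, (4) gives $\mathrm{GM}_T(\sigma_{t-1-j}/\sigma_t)\ge1/e$. Hence (6) holds with a constant $c_0$ that depends only on $\theta$. □

## Conclusion and Future Directions

For fully observed Gaussian systems of polynomial scale, an unknown noise level that is fixed in advance costs only logarithmic factors relative to the standard constant-variance bounds. A noise level that reacts to the past discounts the Gramian, and $\theta_*$ is the critical discount.

Several questions remain. Our operator norm bound needs isotropic noise, and for other covariances we bound one row at a time. The scale assumption excludes exponentially growing trajectories. Particular orderings of the variances permit faster rates than ours, and we do not characterize these. It would also be interesting to treat partially observed systems, in which the measurements have their own unknown variances.

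## References

Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

Milan Borkovec and Claudia Klüppelberg. The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. *Annals of Applied Probability*, 11, 2001.

Siddhant Chaudhary, Aditya Bhaskara, Silvio Lattanzi, and Sergei Vassilvitskii. Efficient algorithms for linear regression with heteroskedastic errors. In *NeurIPS*, 2026.

Flavio Chierichetti, Anirban Dasgupta, Ravi Kumar, and Silvio Lattanzi. Learning entangled single-sample Gaussians. In *SODA*, 2014.

Spencer Compton and Tselil Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

Spencer Compton and Gregory Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. In *STOC*, 2024.

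John Duchi and Martin Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

Robert Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50, 1982.

Elad Hazan, Amit Agarwal, and Satyen Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

Rudolf Kulhavý. Restricted exponential forgetting in real-time identification. *Automatica*, 23, 1987.

Tze Leung Lai and Ching Zong Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

Yingyu Liang and Hui Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. In *COLT*, 2020.

C. Johan Masreliez and R. Douglas Martin. Robust Bayesian estimation for the linear model and robustifying the Kalman filter. *IEEE Transactions on Automatic Control*, 22, 1977.

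Tuhin Sarkar and Alexander Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. In *ICML*, 2019.

Max Simchowitz, Horia Mania, Stephen Tu, Michael Jordan, and Benjamin Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In *COLT*, 2018.

Beong Soo So and Dong Wan Shin. Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory*, 15, 1999.

Ke-Li Xu and Peter Phillips. Adaptive estimation of autoregressive models with time-varying variances. *Journal of Econometrics*, 142, 2008.

Baturalp Yalcin, Haixiang Zhang, Javad Lavaei, and Murat Arcak. Exact recovery for system identification with more corrupt data than clean data. arXiv:2305.10506, 2023.

Heyang Zhao, Tianyuan Jin, Weixin Wang, Vincent Tan, Pan Xu, and Quanquan Gu. Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.

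Ke Zhu and Shiqing Ling. LADE-based inference for ARMA models with unspecified and heavy-tailed heteroscedastic noises. *Journal of the American Statistical Association*, 110, 2015.

## A Additional Related Work

Finite-sample guarantees for least squares on a single trajectory with i.i.d. noise were developed by Simchowitz et al. [2018] and Sarkar and Rakhlin [2019], among others. In econometrics, Xu and Phillips [2008] estimate a variance function by smoothing, and Zhu and Ling [2015] analyze weighted L1 regression with stationary errors. Those results are asymptotic in a fixed dimension, and their constants depend on the variance process. So and Shin [1999] use the sign of the covariate as an instrument, which limits the influence of large covariates. Yalcin et al. [2023] prove exact recovery when some steps have no disturbance at all.

**Prior work and direct comparisons.** The closest work on regression is that of Chaudhary et al. [2026]. Their L1 theorem assumes independent well-spread covariates on the low-noise set. Their truncation theorem assumes a fixed design with covariance and fourth-moment conditions. Theorem 1.3 needs none of these conditions. Unlike their L1 theorem, it needs a crude bound on $\|\beta^*\|$.

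Compton and Schramm [2026] succeed with only $m\gg d^{3/4}n^{1/4}$ low-noise observations when the covariates are i.i.d., well conditioned and sub-Gaussian. We do not improve their result in that setting. Zhao et al. [2026] obtain a harmonic-mean dependence on the variances in linear bandits, where the learner selects covariates from a fixed set.

Several of our ingredients have earlier forms. Recursive estimation with truncated residuals goes back to Masreliez and Martin [1977], and the term $-\eta^2$ in step 3 is a form of directional forgetting [Kulhavý, 1987]. The quadratic and determinant potentials are standard [Lai and Wei, 1982, Hazan et al., 2007]. Lemma 4.3 plays the role of the block small-ball argument of Simchowitz et al. [2018]. Estimating a variance from other coordinates, as in Appendix C, follows Chierichetti et al. [2014]. The fact that ARCH noise can make an unstable autoregression stationary, which underlies Proposition D.2, is known from Borkovec and Klüppelberg [2001].

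## B Technical Lemmas for Section 4

### B.1 Proof of Lemma 4.4

*Proof.* The Gaussian density is at most $0.4$, so $\mathbb E|g|^{-1/2}\le1.6+\Pr[|g|>1]<2$. By Jensen's inequality, $\mathbb E|g|^{-s}\le4^s$ for $s\le\frac12$. Since $|a+\tau g|$ stochastically dominates $|\tau g|$, part 1 follows.

For part 2 we may take $a=1$ by scaling and symmetry. Put $X=\ln|1+\tau g|$. If $\tau\ge4$, part 1 gives $\mathbb Ee^{-sX}\le1$, and hence $\mathbb EX\ge0$.

If $0<\tau\le4$, the density of $1+\tau g$ on $[-\frac12,\frac12]$ is at most $1$, and $\mathbb E|1+\tau g|^{1/2}\le3$. So $\mathbb Ee^{|X|/2}$ is bounded by an absolute constant. The two ranges of $\tau$ together show that $\theta_*>0$.

As $\tau\to0$, Taylor expansion on $\{|\tau g|\le\frac12\}$ and Cauchy–Schwarz on the complement give $\mathbb EX=-\tau^2/2+o(\tau^2)$. Hence $\theta_*<1$.

The exponential moment bound also gives an absolute constant $K$ such that, for $0<\tau\le4$ and $s\le\frac14$,
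$$\mathbb Ee^{-sX}\le1-s\,\mathbb EX+Ks^2\le\theta_*^{-s}e^{Ks^2}.$$
This is at most $\theta^{-s}$ once $Ks\le\ln(\theta_*/\theta)$. For $\tau=0$ and $\tau\ge4$, we have $\mathbb Ee^{-sX}\le1\le\theta^{-s}$. □

## C Analysis of the Operator Norm Estimator

We prove part (b) of Theorems 1.1 and 1.2. Here $w_t=\sigma_tg_t$, with $g_t\sim\mathcal N(0,I)$ given $\mathcal F_t$. Run Algorithm 1 on every row.

If $d<L$, output the resulting rows. Theorem 4.1 bounds the Frobenius norm of $(\hat A-A)\Gamma^{1/2}$ by $C'd\sqrt{L/n}\le C'L\sqrt{d/n}$. The event $\mathcal E$ and the event of Lemma 4.2 are shared by all rows, so the failure probability is $O(n^{-2})$.

**The Algorithm for $d\ge L$.** Split the coordinates into two sets $J$ and $J'$, each of size at least $d/3$. Let $r_{t,i}$ be the residual at step $t$ in the run for row $i$. Let $\hat\sigma_t$ be a median of $\{|r_{t,i}|:i\in J'\}$. Estimate the rows in $J$ by
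$$\hat A_J=\Big(\sum_t\frac{x_{t+1,J}\,x_t^\top}{\hat\sigma_t^2}\Big)W^{-1},\qquad W=\frac I{R^2}+\sum_t\frac{x_tx_t^\top}{\hat\sigma_t^2}.$$
Then exchange the roles of $J$ and $J'$.

It suffices to analyze $\hat A_J$. We work on $\mathcal E$ and on the conclusions of Theorem 3.1 for all rows. Together these have probability $1-O(n^{-2})$.

**The weights.** We have $r_{t,i}=\mu_{t,i}+\sigma_tg_{t,i}$, where the prediction error $\mu_{t,i}$ is $\mathcal F_t$-measurable. Call $t$ *typical* if $|\mu_{t,i}|>\sigma_t$ for at most a tenth of the indices $i\in J'$. By the bound for $b_t$ in Theorem 3.1, each row has $|\mu_{t,i}|>\sigma_t$ at no more than $63n\eta$ steps. So at most $630n\eta$ steps are atypical.

Given $\mathcal F_t$, the residuals $r_{t,i}$ are independent. Each has magnitude below $\sigma_t/4$ with probability at most $0.2$. If $t$ is typical, the expected fraction with magnitude above $3\sigma_t$ is also at most $0.2$. By Hoeffding's inequality, each of these fractions reaches $\frac12$ with probability at most $e^{-0.18|J'|}\le n^{-6}$. We may therefore assume that
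$$\hat\sigma_t\ge\sigma_t/4\ \text{ for all }t,\qquad \hat\sigma_t\le3\sigma_t\ \text{ for all typical }t .$$

**The weighted fit.** We use Theorem 1 of Abbasi-Yadkori et al. [2011]. Let $X_t$ be predictable vectors, let $\xi_t$ be conditionally $K$-sub-Gaussian martingale differences, and let $W=W_0+\sum_tX_tX_t^\top$ with $W_0\succ0$. The theorem states that with probability at least $1-\delta$,
$$\Big\|\sum_tX_t\xi_t\Big\|_{W^{-1}}^2\le K^2\ln\frac{\det W}{\delta^2\det W_0}.$$

Enlarge $\mathcal F_t$ by $g_{t,J'}$, which determines $\hat\sigma_t$ and is independent of $g_{t,J}$. For a unit vector $v\in\mathbb R^J$, take
$$X_t=x_t/\hat\sigma_t,\qquad \xi_t=\min(4,\sigma_t/\hat\sigma_t)\,\langle v,g_{t,J}\rangle,\qquad K=4,\qquad \delta=e^{-dL}.$$
On our event the minimum equals $\sigma_t/\hat\sigma_t$. Also $\|X_t\|\le4R^2$, so $\ln\det(R^2W)\le dL$. Take a union bound over a $\frac12$-net of at most $5^d$ vectors $v$. Since
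$$(\hat A_J-A_J)W=\sum_t\frac{w_{t,J}\,x_t^\top}{\hat\sigma_t^2}-\frac{A_J}{R^2},$$
we obtain
$$\|(\hat A_J-A_J)W^{1/2}\|\le2\sqrt{48dL}+1\le15\sqrt{dL}.$$

**Final error bound.** Let $v$ be any unit vector, and put $\Delta=(\hat A_J-A_J)^\top v$. Then $\|\Delta\|_W\le15\sqrt{dL}$. This implies $\|\Delta\|\le nR$ and
$$\sum_{t\text{ typical}}\frac{\langle x_t,\Delta\rangle^2}{\sigma_t^2}\le45^2\,dL .$$
By Cauchy–Schwarz, $\mathrm{Err}(\Delta)\le(630+45)n\eta$.

Condition (6) was verified in Section 4, and Lemma 4.2 covers all such $\Delta$ at once. Hence $\|\Delta\|_\Gamma\le C'\eta$ for every unit $v$. This says that $\|(\hat A_J-A_J)\Gamma^{1/2}\|\le C'\sqrt{dL/n}$. □

## D Lower Bounds

In this appendix $Q=I$ and $x_1=0$.

**Proposition D.1.** *Let $n\ge d$, and let $0<\sigma_1\le\dots\le\sigma_n$ be deterministic and known to the estimator. For every estimator there is a matrix $A$ with $\|A\|\le\frac12$ whose first row is estimated with error at least $\frac1{12}\sqrt{d/n}$, with probability at least $\frac12$.*

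*Proof.* Let $A=e_1\beta^\top$, with $\beta$ uniform in the ball of radius $r=\frac12\sqrt{d/n}$. Write $P_\beta$ for the law of the trajectory. The variances are nondecreasing, so
$$\mathbb E_\beta\,x_tx_t^\top\preceq\sigma_t^2\sum_{j\ge0}4^{-j}I=\tfrac43\sigma_t^2I .$$
By the chain rule,
$$\mathrm{KL}(P_\beta\,\|\,P_0)=\sum_t\frac{\mathbb E_\beta\langle x_t,\beta\rangle^2}{2\sigma_t^2}\le\frac23nr^2=\frac d6 .$$
So the mutual information $\mathcal I$ between $\beta$ and the trajectory is at most $d/6$. For a uniform prior on a ball, the continuum Fano inequality [Duchi and Wainwright, 2013] gives
$$\Pr\big[\|\hat\beta-\beta\|<r/6\big]\le\frac{\mathcal I+\ln2}{d\ln6}\le\frac12 .$$
Some fixed $\beta$ does at least as badly as this average. □

**Proposition D.2.** *Let $d=1$ and $0<a<1/\theta_*$. There are constants $\tau,K>0$ such that the following holds for all large $n$ under the rule $\sigma_t=\max(1,\tau|x_t|)$. The systems $A=a$ and $A=a-\tau/\sqrt n$ both have scale $n^K$. Every estimator errs by at least $\tau/(2\sqrt n)$ on one of them, with probability at least $\frac14$.*

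*Proof.* Since $a\theta_*<1$, there is $\tau>0$ with $\mathbb E\ln|a+\tau g|<0$. Hence there are $s,\gamma\in(0,1)$ such that $\mathbb E|A+\tau g|^s\le\gamma$ for all $A$ near $a$.

If $\tau|x_t|\ge1$, then $\mathbb E_t|x_{t+1}|^s\le\gamma|x_t|^s$. Otherwise $\mathbb E_t|x_{t+1}|^s$ is bounded by a constant. So $\mathbb E|x_t|^s$ is bounded uniformly in $t$. By Markov's inequality and a union bound, $\max_{t\le n}|x_t|\le n^{4/s}$ with probability $1-O(n^{-3})$. Both systems therefore have scale $n^{5/s}$.

We always have $x_t^2/\sigma_t^2\le\tau^{-2}$. The KL divergence between the two laws is thus at most
$$n\cdot\frac{\tau^2}n\cdot\frac1{2\tau^2}=\frac12 .$$
By Pinsker's inequality their total variation distance is at most $\frac12$, which proves the claim. □

**Completing the proof of Theorem 1.2.** Let $\theta>\theta_*$, and apply Proposition D.2 with $a\in(1/\theta,1/\theta_*)$. For large $n$, both systems have $\theta A\ge1$, so $\Gamma(\theta A,1)\ge\ell$. An estimator satisfying part (a) with this Gramian would have error
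$$O\big(\sqrt{L/(n\ell)}\big)=O(\log n/n)$$
on both systems, with probability $1-O(n^{-2})$. This contradicts Proposition D.2. The same argument rules out part (b). □
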